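\documentclass[10pt]{iopart}
\usepackage{iopams}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\sgn}{{\rm sgn}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the size of the efficient phase in Minority Games with
heterogeneous impact correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a batch Minority Game with $N$ agents and $\alpha N$ information
patterns, let a fraction $q$ of the agents use the standard (`optimal')
learning rule while the others correct for their market impact. For
negative corrections the theory of Galla and De Martino gives an efficient
phase for $\alpha$ up to order $q^2$. For positive corrections they
suggested that the onset of memory pre-empts such a phase. We prove that
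positive corrections can instead enlarge it. If they lie in a fixed compact
subset of $(0,\infty)$, the dynamics started from strong random biases
becomes efficient for $\alpha\le cq/\log^{3/2}(e/q)$. This is optimal up to
the logarithmic factor: for $\alpha>q$ the long-time predictability is
bounded away from zero, for every distribution of corrections and all
initial conditions. With specially prepared initial conditions, efficiency
is attained up to $\alpha=(1-o(1))q$ as $q\to0$.
\end{abstract}

\section{Introduction}

The standard Minority Game (MG) becomes informationally efficient when the
ratio $\alpha=P/N$ of information patterns to agents falls below
$\alpha_c\simeq0.3374$ \cite{prl,hc}. The transition has a geometric
explanation \cite{continuum}: zero predictability amounts to $P$ linear
conditions, and these have to be met by the agents who keep switching
between their strategies. The picture changes if agents subtract a multiple
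$\eta$ of their own bid from the total before updating their scores
\cite{mcz}. For $\eta<0$ the transition disappears. For $\eta>0$ it is
replaced by replica-symmetry breaking and the onset of long-term memory, at
positive predictability \cite{dm,hd}.

Galla and De Martino \cite{gd} asked what happens when a fraction $q$ of
`optimal' agents, those with $\eta=0$, is mixed with the others. Using
generating functionals they found that, if the other corrections are
negative, any $q>0$ restores an efficient phase. Their equations place its
boundary at $\alpha_c(q)\simeq2q^2/\pi$ for small $q$. The market then needs
of the order of $\sqrt{PN}$ optimal agents, many more than the number of
conditions to be met. They did not analyse positive corrections, and remarked
that memory onset appears to persist in that case and to pre-empt the
efficient phase. Other mixed populations have been studied with similar
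methods \cite{dgm,bg}. We know of no later improvement on \cite{gd} for
heterogeneous impact correction.

Our purpose is to find out how large the efficient phase of this model can
be at small $q$. The answer is of order $q$, and it comes from the case left
out in \cite{gd}. In Section 3 we show that, for bounded non-negative
corrections and strong random initial biases, any $q>0$ gives an efficient
phase. If the non-zero corrections lie in a fixed compact subset of
$(0,\infty)$, this phase contains all $\alpha\le cq/\log^{3/2}(e/q)$. An
example is a mixture of optimal agents with agents who account for their
impact exactly ($\eta=1$). In Section 4 we prove a lower bound on the
long-time predictability, valid for all initial conditions. It applies for
$\alpha>q$ whatever the distribution of corrections, and for $\alpha>q^2$ if
none is positive. In Section 5 we show that the bound $\alpha\le q$ is sharp
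as $q\to0$, including its constant, if the initial conditions may depend on
the strategies.

All results are proved directly for the discrete-time batch dynamics with
binary strategies. No assumption of ergodicity or replica symmetry is made.

\section{Definitions and general remarks}

Each agent $i=1,\dots,N$ holds two independent uniformly random strategies
in $\{-1,1\}^P$, with half-sum $\omega_i$ and half-difference $\xi_i$. Agent
$i$ has a score $q_i(t)$ and plays $s_i(t)=\sgn q_i(t)$, where $\sgn0=1$. The
total bid is $A(t)=N^{-1/2}\sum_i(\omega_i+s_i(t)\xi_i)\in\R^P$, and the
model of \cite[Section 3]{gd} is
\be
q_i(t+1)=q_i(t)-\frac{2}{\sqrt N}\,\xi_i\cdot
\Big[A(t)-\frac{\eta_i}{\sqrt N}\big(\omega_i+s_i(t)\xi_i\big)\Big].
\ee
The optimal agents form the set $S=\{i:\eta_i=0\}$, of size $K$.

Let $\Xi$ be the $P\times N$ matrix with columns $\xi_i$, and $\Xi_I$ its
restriction to a set $I$ of agents. Put $\Omega=\sum_i\omega_i$, and let $D$
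be diagonal with entries $D_i=\eta_i\|\xi_i\|^2$. Norms without a subscript
are Euclidean or operator norms. We use the variables
$x_i(t)=Nq_i(t)/2$, $g=x(0)$ and
\[
a(t)=\Omega+\Xi s(t),\qquad y(t)=\sum_{t'<t}a(t'),\qquad
M(t)=\sum_{t'<t}s(t').
\]
Since $\xi_i\cdot\omega_i=0$, the dynamics reads
\be\label{dyn}
x(t)=g-\Xi^Ty(t)+DM(t),\qquad y(t)=t\Omega+\Xi M(t).
\ee
The predictability measured over the first $t$ steps is
\be
H(t)=\frac1P\Big\|\frac1t\sum_{t'<t}A(t')\Big\|^2=\frac{\|y(t)\|^2}{NPt^2}.
\ee
A trajectory is {\em efficient} if $H(t)\to0$. In the {\em thermodynamic
limit} we let $N\to\infty$ with $P/N\to\alpha>0$, and draw the $\eta_i$
independently from a distribution $R$ with $R(\{0\})=q$. `With high
probability' (w.h.p.) refers to this limit.

We write $c,C$ for positive constants whose values may change from line to
line. Two standard facts will be used repeatedly, and the constants in both
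are absolute. First, if $I$ and $v\in[-1,1]^N$ are chosen independently of
the strategies, then with probability at least $1-CNe^{-cP}$
\be\label{norms}\fl
P/3\le\|\xi_i\|^2\le P\ \mbox{ for all }i,\qquad
\|\Xi_I\|\le C\sqrt{|I|+P},\qquad \|\Omega+\Xi v\|\le C\sqrt{PN}.
\ee
These are the usual sub-Gaussian estimates \cite{ver}. For $P\le N$ they
give $\|a(t)\|\le CN$ at all times.

Second, let $P\le N$ and put
\[
\ell=\log(eN/P).
\]
Draw $n\le N$ independent points from a distribution on $\R^{P+1}$. With
probability at least $1-2e^{-P}$, every intersection $B$ of at most three
open or closed half-spaces satisfies
\be\label{vc}
\frac n2\Pr(B)-CP\ell\le\#\{\mbox{points in }B\}\le2n\Pr(B)+CP\ell .
\ee
This follows from the relative deviation inequalities of Vapnik and
Chervonenkis \cite[Theorem 5.1]{bbl}, because by Sauer's lemma these sets
cut out at most $e^{CP\ell}$ subsets of any $2N$ points.

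\section{Minority Games with positive impact correction}

We begin with the main result. It holds at finite $N$ and allows $K=o(N)$.

\begin{theorem}\label{main}
There is an absolute constant $\theta>0$ such that for all
$0<\eta_-\le\eta_+<\infty$ there are $c,C>0$ with the following property.
Let $\alpha=P/N\le1$. Fix corrections $\eta_i\in[0,\eta_+]$, of which $K$
vanish and at most $\theta K$ lie in $(0,\eta_-)$, and suppose that
\[
K\ge CP\ell^{3/2}.
\]
Let the $q_i(0)$ be independent centred Gaussians of standard deviation
$b\ge2/\alpha^2$, independent of the strategies. Then with probability at
least $1-CNe^{-cP}$
\be\label{rate}
H(t)\le\frac{9b^2}{4\alpha t^2}\qquad\mbox{for all }t\ge Cb\sqrt\ell/\alpha .
\ee
\end{theorem}

The bound (\ref{rate}) is uniform in $N$ at fixed $\alpha$ and $b$, so the
limits $t\to\infty$ and $N\to\infty$ can be taken in either order.

\begin{corollary}
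Take the thermodynamic limit with $q>0$ and Gaussian initial scores of fixed
standard deviation $b>2/\alpha^2$. The trajectory is w.h.p.\ efficient in
each of the following cases:

(a) $R$ is supported on $\{0\}\cup[\eta_-,\eta_+]$ and
$\alpha\le cq/\log^{3/2}(e/q)$, where $c=c(\eta_-,\eta_+)>0$;

(b) $R$ is supported on a bounded subset of $[0,\infty)$ and
$\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(R)>0$.
\end{corollary}

Indeed $K/N\to q$, and in both cases $\alpha\log^{3/2}(e/\alpha)/q$ can be
made as small as required. In (b) one first chooses $\eta_-$ so that
$R((0,\eta_-))<\theta q$. Case (b) includes the flat distribution on $[0,1]$
with an atom at zero, the mirror image of the example solved in \cite{gd}.

The mechanism is as follows. At first the corrections are negligible
compared with the biases. The whole population then acts as if it were
optimal, and shares the work of cancelling $\Omega$. Later the corrections
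lock most agents into one strategy. A monotonicity formula shows that only
$O(P\ell)$ of the agents with $\eta_i\ge\eta_-$ remain undecided, so that
little imbalance is left for the optimal agents to absorb. Finally, the
optimal agents keep $y(t)$ bounded, and this prevents most of the locked
agents from ever being released.

The first stage is a subgradient method for a linear program with random
objective $g$. Such programs have been used to design rounding algorithms
for the binary perceptron \cite{lsz,zl}. Here the rounding is done by the
learning dynamics, which has to be controlled for all time.

\subsection{Properties of the disorder}

Put $L=bN/2\ge N/\alpha^2$, the standard deviation of $g_i$. Divide the
non-optimal agents into $W=\{i:0<\eta_i<\eta_-\}$ and
$F=\{i:\eta_i\ge\eta_-\}$. We assume
\be\label{beta}
P\ell^{3/2}\le\beta^2K,
\ee
where $\beta$ is a sufficiently small constant depending on $\eta_\pm$. In
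particular $\alpha\ell^{3/2}\le\beta^2$. In the proof $c$ and $C$ may depend
on $\eta_\pm$, but not on $\beta$.

\begin{lemma}\label{geo}
With probability at least $1-Ce^{-P}$ the following hold for
$I=S$ and $I=[N]=\{1,\dots,N\}$, with absolute constants $C$ and
$0<c_0\le1$.

(i) $\|\Xi v\|\le C\sqrt\ell\,(\|v\|_1+P)$ for all $v\in[-2,2]^N$.

(ii) For all $v\in\R^P$ and $\rho>0$, at most $2|I|\rho/L+CP\ell$ agents in
$I$ satisfy $|g_i-\xi_i\cdot v|\le\rho$.

(iii) For all $v,z\in\R^P$ with $\|v\|\le2L$, and $\rho=\min(\|z\|,L)$, the
set
\[
J_I(v,z)=\{i\in I:\ \rho/16<g_i-\xi_i\cdot v<\rho/8,\ \
\xi_i\cdot z\ge\|z\|/4\}
\]
has at least $c_0|I|\rho/L-CP\ell$ elements.
\end{lemma}

\noindent{\em Proof.} There are at most $e^{2P\ell}$ vectors
$v\in\{-1,0,1\}^N$ with at most $P$ non-zero entries. For each of them and
each unit vector $u$, Hoeffding's inequality gives
$\Pr(u\cdot\Xi v>\lambda)\le e^{-\lambda^2/2P}$. A union bound over $v$ and
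over a $1/2$-net of the sphere, of size at most $5^P$, gives
$\|\Xi v\|\le CP\sqrt\ell$. The convex hull of these vectors is
$\{\|v\|_\infty\le1,\|v\|_1\le P\}$, and (i) follows by scaling.

For (ii) and (iii) we apply (\ref{vc}) to the points $(\xi_i,g_i)$. The
event in (ii) has probability at most $\rho/L$. In (iii) we may assume
$z\ne0$. The variable $\xi_i\cdot z/\|z\|$ is symmetric, with variance $1/2$
and fourth moment at most $3/4$. By the Paley--Zygmund inequality it is at
least $1/4$ with probability at least $1/8$. By Chebyshev's inequality
$\Pr(|\xi_i\cdot v|>6L)\le1/18$. Given $\xi_i$ with $|\xi_i\cdot v|\le6L$, the
Gaussian $g_i$ falls in the required interval with probability at least
$c\rho/L$. The event in (iii) thus has probability at least $c\rho/L$.\done

We now fix a realisation satisfying Lemma \ref{geo}, and satisfying
(\ref{norms}) for $I=[N],S,W$ and $v=0,s(0)$. The rest of the proof is
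deterministic.

\subsection{Initial relaxation}

Consider the convex function $\Phi(y)=\|g-\Xi^Ty\|_1-\Omega\cdot y$. One has
\[
\Phi(y)-\Phi(0)=\sum_i\big[|g_i-\xi_i\cdot y|-s_i(0)(g_i-\xi_i\cdot y)\big]
-y\cdot a(0).
\]
Every bracket is non-negative. If $\|y\|=L$, those with $i\in J_{[N]}(0,y)$
are at least $L/4$, so $\Phi(y)-\Phi(0)\ge L(cN-CP\ell-C\sqrt{PN})>0$. Hence
$\Phi$ has a minimiser $y^*$ with $\|y^*\|\le L$. Put $r=g-\Xi^Ty^*$. Since
zero is a subgradient of $\Phi$ at $y^*$, there is $m^*\in[-1,1]^N$ with
\be\label{lp}
\Omega+\Xi m^*=0,\qquad m_i^*r_i=|r_i|\ \mbox{ for all }i.
\ee
Define $z(t)=y(t)-y^*$ and $d(t)=\sum_i(|x_i(t)|-m_i^*x_i(t))$, a sum of
non-negative terms. We use the scales
\[
\rho_0=L\alpha\ell,\qquad \Delta=\rho_0P\ell=N\rho_0^2/L\ge N^2,\qquad
t_0=\lceil32L\ell/(c_0N)\rceil .
\]
For $t\le2t_0$ we have $|D_iM_i(t)|\le C_1\rho_0$, with $C_1$ depending only
on $\eta_+$.

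By (\ref{dyn}) and (\ref{lp}), $a=\Xi(s-m^*)$ and $\Xi^Tz=r+DM-x$. Therefore
\[
z\cdot a=\sum_i(r_i+D_iM_i)(s_i-m_i^*)-d .
\]
Terms with $|r_i|>C_1\rho_0$ are non-positive. By Lemma \ref{geo}(ii) there
are at most $CP\ell$ others, each at most $4C_1\rho_0$. Thus for $t\le2t_0$
\be\label{descent}
\|z(t+1)\|^2\le\|z(t)\|^2-2d(t)+C\Delta .
\ee

Suppose that $16C_1\rho_0\le\|z\|\le L$. Each $i\in J_{[N]}(y^*,z)$ then has
$m_i^*=1$ and $x_i\le-\|z\|/16$, so
\[
d\ge\frac{\|z\|}{8}\Big(\frac{c_0N\|z\|}{L}-CP\ell\Big)
\ge\frac{c_0N}{16L}\|z\|^2-C\Delta .
\]
After increasing $C$, the resulting bound on $d$ also holds for
$\|z\|<16C_1\rho_0$. As long as $\|z(t)\|\le L$ we obtain
\[
\|z(t+1)\|^2\le\Big(1-\frac{c_0N}{16L}\Big)\|z(t)\|^2+\frac{CN}{L}\rho_0^2 .
\]
Since $\|z(0)\|\le L$ and $\rho_0/L$ is small, induction gives
$\|z(t)\|\le L$ for all $t\le2t_0$. It also gives
$\|z(t_0)\|^2\le L^2e^{-2\ell}+C\rho_0^2\le C\rho_0^2$.

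Now average (\ref{descent}) over $t_0\le t<2t_0$. As
$\rho_0^2/t_0\le\Delta$, there is a time $t_1$ in this range with
$d(t_1)\le C\Delta$. Write $x^1=x(t_1)$ and $y^1=y(t_1)$. Using Lemma
\ref{geo}(ii) with $\rho=(C_1+1)\rho_0$, we conclude that
\be\label{start}
d(t_1)\le C\Delta,\qquad\|y^1\|\le2L,\qquad
\#\{i:|x_i^1|\le\rho_0\}\le CP\ell .
\ee

\subsection{A monotonicity formula}

From now on time is $\tau=t-t_1$, and $x$, $s$ and $a$ are regarded as
functions of $\tau$. Put $Y(\tau)=y(t_1+\tau)-y^1$ and
$U(\tau)=M(t_1+\tau)-M(t_1)$, so that
\be\label{restart}
x=x^1-\Xi^TY+DU,\qquad Y=\tau\Omega+\Xi U.
\ee
Define
\[\fl
Q=\sum_iD_i(\tau^2-U_i^2),\qquad Z=\sum_i(\tau|x_i^1|-x_i^1U_i),\qquad
G=\frac12\|Y\|^2+\frac12Q+Z .
\]
Every term is non-negative, because $|U_i|\le\tau$ and $D_i\ge0$.

\begin{lemma}\label{mono}
$G(\tau)\le CP^2\ell\,\tau^2$ for all $\tau\ge\tau_1=\lceil\rho_0/P\rceil$.
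\end{lemma}

\noindent{\em Proof.} Expanding the squares, and using $s_i^2=1$,
$s\cdot x=\|x\|_1$ and (\ref{restart}), we find
\be\label{incr}\fl
G(\tau+1)-G(\tau)=\Gamma+\frac12\|a\|^2,\qquad
\Gamma=Y\cdot\Omega-\|x\|_1+\|x^1\|_1+\tau\sum_iD_i .
\ee
Moreover
\[
\tau\|x\|_1\ge x\cdot U=x^1\cdot U-\|Y\|^2+\tau Y\cdot\Omega+U\cdot DU .
\]
It follows that $\tau\Gamma\le\|Y\|^2+Q+Z\le2G$. Since
$1+2/\tau\le(\tau+1)^2/\tau^2$, we obtain for $\tau\ge1$
\be\label{monotone}
\frac{G(\tau+1)}{(\tau+1)^2}\le\frac{G(\tau)}{\tau^2}
+\frac{CN^2}{(\tau+1)^2}.
\ee

It remains to bound $G(\tau_1)$. By (\ref{lp}) and (\ref{restart}),
$Y\cdot\Omega=m^*\cdot(x-x^1-DU)$, whence
\[
\Gamma\le d(t_1)+\sum_iD_i(\tau-m_i^*U_i).
\]
If $|x_i^1|\le\rho_0$ we bound $\tau-m_i^*U_i$ by $2\tau$. For the other
agents we use
\[
|x_i^1|(\tau-m_i^*U_i)\le(\tau|x_i^1|-x_i^1U_i)+\tau(|x_i^1|-m_i^*x_i^1).
\]
Together with (\ref{start}) this gives, for $\tau\le\tau_1\le2\rho_0/P$,
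\[\fl
G(\tau+1)-G(\tau)\le C\Delta
+CP\Big(\tau P\ell+\frac{G(\tau)+\tau\Delta}{\rho_0}\Big)
\le\frac{C}{\tau_1}G(\tau)+C\Delta .
\]
As $G(0)=0$, iteration yields $G(\tau_1)\le C\tau_1\Delta$. Summing
(\ref{monotone}) from $\tau_1$ onwards, we get
$G(\tau)/\tau^2\le C(\Delta+N^2)/\tau_1\le CP^2\ell$.\done

\subsection{Freezing}

Let $T=\lceil L\sqrt\ell/(\beta P)\rceil$. Then $T\ge\tau_1$, and
$P^2\ell T\le2\beta KL$ by (\ref{beta}). The quantity $Z(2T)$ is the sum over
$\tau<2T$ of the non-negative numbers $\sum_i(|x_i^1|-x_i^1s_i(\tau))$. By
Lemma \ref{mono} there is therefore a time $\tau_2\in[T,2T)$ with
\[
\sum_i\big(|x_i^1|-x_i^1s_i(\tau_2)\big)\le C\beta KL .
\]
Optimal agents have $x_i^1=g_i-\xi_i\cdot y^1$ and
$x_i=x_i^1-\xi_i\cdot Y$. With $\rho=\min(\|Y(\tau_2)\|,L)$, each
$i\in J_S(y^1,Y(\tau_2))$ thus contributes at least $\rho/8$ to the last sum.
Lemma \ref{geo}(iii) gives $\rho^2\le C\beta L^2<L^2$, and so
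\be\label{Ystart}
\|Y(\tau_2)\|\le L .
\ee

Put $\bar m=U(\tau_2)/\tau_2$. The three terms of $G(\tau_2)$ give
\begin{eqnarray}
\|\Omega+\Xi\bar m\|\le CP\sqrt\ell,\qquad
\sum_{i\in F}(1-\bar m_i^2)\le CP\ell,\label{b1}\\
\sum_i(|x_i^1|-x_i^1\bar m_i)\le CP^2\ell T\le C\beta KL.\label{b2}
\end{eqnarray}
Define a reference state by $\sigma_i=\sgn\bar m_i$ on $F$,
$\sigma_i=\sgn x_i^1$ on $S$, and $\sigma_i=\bar m_i$ on $W$. By (\ref{b1}),
$\sum_F|\sigma_i-\bar m_i|\le CP\ell$, so Lemma \ref{geo}(i) gives
$\|\Xi_F(\sigma-\bar m)_F\|\le CP\ell^{3/2}$. On $S$ we use Lemma
\ref{geo}(ii) for the agents with $|x_i^1|\le\sqrt\beta L$ and (\ref{b2}) for
the others, and find $\sum_S|\sigma_i-\bar m_i|\le C\sqrt\beta K$. Since
$\|\Xi_S\|\le C\sqrt K$, this gives
$\|\Xi_S(\sigma-\bar m)_S\|\le C\beta^{1/4}K$. Altogether
\be\label{resid}
\|\Omega+\Xi\sigma\|\le C\beta^{1/4}K .
\ee

Call an agent $i\in F$ {\em locked} at time $\tau\ge\tau_2$ if
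\[\fl
|\bar m_i|\ge3/4,\qquad\sigma_ix_i^1\ge-D_iT/4,\qquad
\sigma_iU_i(\tau')\ge\tau'/2\ \mbox{ for all }\tau'\in[\tau_2,\tau].
\]
The other agents in $F$ are {\em loose}. A locked agent may still deviate
from $\sigma_i$ at individual steps. By (\ref{b1}), at most $CP\ell$ agents
violate the first condition. An agent violating the second contributes at
least $cPT$ to the sum in (\ref{b2}), so there are at most $CP\ell$ of these
as well. Hence at most $CP\ell$ agents are loose at time $\tau_2$.

\subsection{Stability at all later times}

We prove by induction that for every $\tau\ge\tau_2$
\be\label{ind}
\|Y(\tau)\|\le L,\qquad
\#\{\mbox{loose agents at time }\tau\}\le K\sqrt{\beta/\ell}.
\ee
This holds at $\tau_2$, by (\ref{Ystart}) and because
$P\ell\le\beta^2K/\sqrt\ell$. Suppose that it holds on $[\tau_2,\tau_3)$. For
$\tau$ in this range write
\[
Y\cdot a=Y\cdot(\Omega+\Xi\sigma)+\sum_i(\xi_i\cdot Y)(s_i-\sigma_i),
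\]
and split the sum into four groups.

For an optimal agent the summand is $(x_i^1-x_i)(s_i-\sigma_i)\le0$, and it
is at most $-\|Y\|/2$ if $i\in J_S(y^1,Y)$. These agents contribute at most
$-c_0K\|Y\|^2/(2L)+CP\ell\|Y\|$.

For a locked agent put $w_i=x_i^1+D_iU_i$. Then
$\sigma_iw_i\ge D_i\tau/4\ge cP\tau$. Since $x_i(s_i-\sigma_i)\ge0$, the
summand satisfies $(w_i-x_i)(s_i-\sigma_i)\le-cP\tau|s_i-\sigma_i|$. These
agents contribute at most $-cP\tau\,n(\tau)$, where
\[
n(\tau)=\sum_{i\ {\rm locked\ at}\ \tau}|s_i(\tau)-\sigma_i| .
\]

The loose agents contribute at most $C\sqrt\beta K\|Y\|$, by (\ref{ind}) and
Lemma \ref{geo}(i).

The agents in $W$ contribute at most
$2\|\Xi_W\|\sqrt{|W|}\,\|Y\|\le C\sqrt\theta K\|Y\|$, where $C$ is absolute
for $\theta\le1$. We fix $\theta$ so that this is at most $c_0K\|Y\|/8$.

Adding (\ref{resid}) and taking $\beta$ small, we arrive at
\[
Y\cdot a\le\frac{c_0K}{4}\|Y\|-\frac{c_0K}{2L}\|Y\|^2-cP\tau\,n(\tau).
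\]
Now $L\|Y\|\le L^2/4+\|Y\|^2$ and $\|a\|^2\le CN^2\le C\beta^2KL$. Therefore
\be\label{trap}\fl
\|Y(\tau+1)\|^2\le\|Y(\tau)\|^2
+\frac{c_0K}{2L}\big(L^2-\|Y(\tau)\|^2\big)-cP\tau\,n(\tau).
\ee
Since $c_0K/(2L)\le1$, this proves $\|Y(\tau_3)\|\le L$.

The same inequality limits the number of agents who come loose. Divide it by
$\tau^2$ and sum. The weights decrease, so the differences of $\|Y\|^2$
add up to at most $L^2/T^2$, and
\be\label{budget}
\sum_{\tau_2\le\tau<\tau_3}\frac{n(\tau)}{\tau}
\le\frac CP\Big(\frac{L^2}{T^2}+\frac{KL}{T}\Big)
\le\frac{C\beta K}{\sqrt\ell}.
\ee
If agent $i$ is locked at $\tau_2$ and is first loose at $\tau'\le\tau_3$,
then
\[
\frac{\tau'}2>\sigma_iU_i(\tau')\ge\frac{3\tau'}4
-\sum_{\tau_2\le\tau<\tau'}|s_i(\tau)-\sigma_i| .
\]
This agent has thus contributed at least $1/4$ to the left-hand side of
(\ref{budget}). The number of loose agents at $\tau_3$ is consequently at most
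$CP\ell+C\beta K/\sqrt\ell$, which is below $K\sqrt{\beta/\ell}$ for small
$\beta$. The constants do not depend on $\tau_3$, so the induction is
complete.

We have shown that $\|y(t)\|\le3L=3bN/2$ for all $t\ge2t_0+2T$. With $\beta$
now fixed, $2t_0+2T\le Cb\sqrt\ell/\alpha$. This proves Theorem
\ref{main}.\done

\section{Minority Games with arbitrary impact correction}

We next show that no distribution of corrections can do much better.
Counting dimensions is not enough for this, because the non-optimal agents
can choose among exponentially many frozen states.

\begin{theorem}\label{lower}
Let $R$ be a distribution on $\R$ with $R(\{0\})=q\ge0$. Suppose that either
(a) $\alpha>q$, or (b) $R$ is supported on $(-\infty,0]$ and $\alpha>q^2$.
Then there is $h=h(\alpha,R)>0$ such that w.h.p.\ every initial condition
gives $\liminf_{t\to\infty}H(t)\ge h$.
\end{theorem}

\noindent{\em Proof.} We first identify the limit points of $m(t)=M(t)/t$ at
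fixed $N$, following the argument of Monderer and Shapley for fictitious
play \cite{ms}. On $[-1,1]^N$ define
\[\fl
V(m)=\frac12\|\Omega+\Xi m\|^2-\frac12m\cdot Dm,\qquad
\gamma(m)=\|\nabla V(m)\|_1+m\cdot\nabla V(m)\ge0 .
\]
By (\ref{dyn}), $x(t)=g-t\nabla V(m(t))$, so
$s(t)\cdot\nabla V\le-\|\nabla V\|_1+2\|g\|_1/t$. Since
$m(t+1)-m(t)=(s(t)-m(t))/(t+1)$, we get
\[
V(m(t+1))\le V(m(t))-\frac{\gamma(m(t))}{t+1}+O(t^{-2}).
\]
Thus $\sum_t\gamma(m(t))/t<\infty$. Successive values of $\gamma(m(t))$
differ by $O(1/t)$, and hence $\gamma(m(t))\to0$.

Let $m$ be a limit point, and put $\bar a=\Omega+\Xi m$. It suffices to show
that $\|\bar a\|\ge cN$, where constants now depend on $\alpha$ and $R$. From
$\gamma(m)=0$ we have, for every $i$,
\[
m_i(\xi_i\cdot\bar a-D_im_i)=-|\xi_i\cdot\bar a-D_im_i| .
\]
It follows that $|D_im_i|\le|\xi_i\cdot\bar a|$ whenever $|m_i|<1$ or
$D_i<0$.

Choose $q'>q$, with $q'<\alpha$ in case (a) and $q'<\sqrt\alpha$ in case
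(b). Choose $\eta_0>0$ with $R((-\eta_0,\eta_0))<q'$, and let
$I=\{i:|\eta_i|<\eta_0\}$. W.h.p.\ (\ref{norms}) holds, $|I|\le q'N$, every
row of $\Xi$ has at least $N/3$ zeros, and every row of $\Xi_I$ has at most
$q'N/2$ non-zero entries.

Set $\hat m_i=m_i$ if $i\in I$, or if $\eta_i>0$ and $|m_i|=1$. Set
$\hat m_i=0$ otherwise. Then
$\|m-\hat m\|\le3\|\Xi^T\bar a\|/(\eta_0P)$, so
\be\label{hat}
\|\Omega+\Xi\hat m\|\le\Big(1+\frac{3\|\Xi\|^2}{\eta_0P}\Big)\|\bar a\|
\le C\|\bar a\| .
\ee
We bound the left-hand side from below, simultaneously for all possible
$\hat m$.

(a) Here $\hat m\in[-1,1]^I\times\{-1,0,1\}^{I^c}$. Suppose that
$\|\Omega+\Xi\hat m\|\le\varepsilon N$, with $0<\varepsilon<1$. Round the
coordinates in $I$ towards zero to multiples of $\varepsilon$. The result is
one of at most $3^N(3/\varepsilon)^{q'N}$ vectors $v$, and
$\|\Omega+\Xi v\|\le C_2\varepsilon N$. Given $\Xi$, the components
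$\Omega^\mu$ are independent, and each is a sum of at least $N/3$ random
signs. Their point masses are at most $C/\sqrt N$. For
$N\ge\varepsilon^{-2}$ and every real $p$ we therefore have
$\E\exp[-(\Omega^\mu+p)^2/(\varepsilon^2N)]\le C\varepsilon$. By Markov's
inequality and a union bound, such a $v$ exists with probability at most
\[
3^N(3/\varepsilon)^{q'N}e^{C_2^2N}(C\varepsilon)^P .
\]
As $\alpha>q'$, this tends to zero for a small fixed $\varepsilon$.

(b) Here $\hat m$ vanishes outside $I$. With $u=\Omega/\|\Omega\|$,
\[
\|\Omega+\Xi\hat m\|\ge\|\Omega\|-\sum_{i\in I}|\xi_i\cdot u| .
\]
W.h.p.\ $\|\Omega\|=(\sqrt{\alpha/2}+o(1))N$. Given the $\omega_i$, the
non-zero entries of $\Xi$ are independent signs in known positions, and
$\sum_I\E(\xi_i\cdot u)^2\le q'N/2$. The sum above then has mean at most
$q'N/\sqrt2$, by the Cauchy--Schwarz inequality, and variance at most $N$.
Hence w.h.p.\ $\|\Omega+\Xi\hat m\|\ge(\sqrt\alpha-q'-o(1))N/\sqrt2$.

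In both cases (\ref{hat}) gives $\|\bar a\|\ge cN$.\done

Part (b) shows that the scale $q^2$ found in \cite{gd} cannot be exceeded
with negative corrections, whatever the initial conditions. The gain in
Theorem \ref{main} is therefore not a consequence of strong biases alone.

\section{Minority Games with prepared initial conditions}

Finally we show that the condition $\alpha>q$ in Theorem \ref{lower}(a)
cannot be replaced by $\alpha>(1-\delta)q$ for any fixed $\delta>0$.

\begin{theorem}\label{sharp}
For each $\delta\in(0,1)$ there is $q_\delta>0$ with the following property.
Let $R$ be supported on $[0,\infty)$, with $0<q\le q_\delta$, and let
$\alpha\le(1-\delta)q$. For each $b\ge0$ there is $b'=b'(b,q,\delta)$ such
that w.h.p.\ there are signs $(\sigma_i)_{i\notin S}$ for which every initial
condition with
\[
|q_i(0)|\le b\quad(i\in S),\qquad\sigma_iq_i(0)\ge b'\sqrt N\quad(i\notin S)
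\]
gives an efficient trajectory.
\end{theorem}

We need a frozen state whose imbalance is a small multiple of $P$. Much finer
balancing is known for Gaussian vectors \cite{tmr}, and we include a direct
argument only to cover the discrete disorder and the offset $\Omega$. It
rounds an extreme point, as in \cite{bf}, and repairs the error by a few
further flips, as is done for random integer programs \cite{df}.

We also use the following case of the main theorem of \cite{lprtv} on random
Euclidean embeddings into $\ell_1$. For each $\lambda>1$ there is
$\kappa(\lambda)\in(0,1]$ such that, if $I$ is independent of the strategies
and $|I|\ge\lambda P$, then w.h.p.
\be\label{kashin}
\|\Xi_I^Tu\|_1\ge\kappa(\lambda)|I|\,\|u\|\qquad\mbox{for all }u\in\R^P .
\ee
Equivalently, $\Xi_I[-1,1]^I$ contains the centred ball of radius
$\kappa(\lambda)|I|$.

\medskip\noindent{\em Proof of Theorem \ref{sharp}.} Put
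$\kappa=\kappa(1+\delta/2)$ and $\varepsilon=\kappa/6$. Taking
$q_\delta\le1/8$, we can w.h.p.\ divide the non-optimal agents, independently
of the strategies, into sets $I_1,I_2$ of size at least $N/3\ge2P$.

The vector $p=\Omega+\sum_{I_2}\xi_i$ has norm at most $C\sqrt\alpha N$. For
small $\alpha$, (\ref{kashin}) shows that the polytope
$\{m\in[-1,1]^{I_1}:p+\Xi_{I_1}m=0\}$ is non-empty. An extreme point has at
most $P$ coordinates in $(-1,1)$. Round these independently to signs with the
same means, and call the resulting vector $\sigma_{I_1}$. Each component of
$w=p+\Xi_{I_1}\sigma_{I_1}$ is a sum of at most $P$ independent centred terms
bounded by $2$. Hence $\E\|w\|_4^4\le CP^3$, and we can fix a rounding with
\[
\|w\|_4\le C_3P^{3/4},\qquad\|w\|\le C_3P,
\]
where $C_3$ is absolute.

Let $k=\lfloor\varepsilon^2P\rfloor$ and
$\mathcal V=\{v\in[0,1]^{I_2}:\|v\|_1\le k\}$. We claim that
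$\|w-2\Xi_{I_2}v\|\le\varepsilon P$ for some $v\in\mathcal V$. If not,
separation of convex sets gives a unit vector $u$ with
\be\label{sep}
u\cdot w>\varepsilon P+2\max_{v\in\mathcal V}u\cdot\Xi_{I_2}v .
\ee
By H\"older's inequality,
$\varepsilon P<\|u\|_{4/3}\|w\|_4\le\|u\|_1^{1/2}C_3P^{3/4}$, so
$\|u\|_1\ge(\varepsilon/C_3)^2\sqrt P$. The components with
$|u^\mu|>P^{-1/4}$ contribute at most $P^{1/4}$ to $\|u\|_1$. For large $P$
the other components therefore have Euclidean norm at least
$(\varepsilon/C_3)^2/2$.

Take any deterministic unit vector $u$ with this last property. The
Berry--Esseen theorem applies to the part of $\xi_i\cdot u$ carried by the
small components, and the remaining part is independent and symmetric. Hence
$\Pr(\xi_i\cdot u\ge C_3/\varepsilon^2)\ge p_\varepsilon$ for large $P$, with
$p_\varepsilon>0$ depending only on $\varepsilon$. By (\ref{vc}),
simultaneously for all such $u$, at least $p_\varepsilon N/6-CP\ell$ agents
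in $I_2$ satisfy $\xi_i\cdot u\ge C_3/\varepsilon^2$. This number exceeds $k$
if $q_\delta$ is small. The right-hand side of (\ref{sep}) is then larger than
$2kC_3/\varepsilon^2\ge C_3P\ge\|w\|$, a contradiction. The claim follows.

With this $v$, set $\sigma_i=-1$ with probability $v_i$ and $\sigma_i=1$
otherwise, independently for $i\in I_2$. The imbalance
$f=\Omega+\sum_{i\notin S}\sigma_i\xi_i$ has
$\E\|f\|^2\le\varepsilon^2P^2+4kP\le5\varepsilon^2P^2$. We can thus fix signs
with $\|f\|\le3\varepsilon P\le\kappa K/2$.

Consider first the game in which the non-optimal agents are held at $\sigma$.
For $i\in S$ we have
$s_i\,\xi_i\cdot y=s_ig_i-|g_i-\xi_i\cdot y|\le2|g_i|-|\xi_i\cdot y|$.
W.h.p.\ $K\ge(1+\delta/2)P$, so (\ref{kashin}) applies to $S$ and gives
\[
\|y(t+1)\|^2\le\|y(t)\|^2-\kappa K\|y(t)\|+2bNK+CN^2 .
\]
Steps have length at most $CN$, so $\|y(t)\|\le C_4N$ for all $t$, with
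$C_4=C_4(b,q,\delta)$. Take $b'>2C_4$. For $i\notin S$, the score (\ref{dyn})
along this trajectory satisfies
$\sigma_ix_i(t)\ge b'N^{3/2}/2-C_4N\sqrt P+D_it>0$. The non-optimal agents
therefore play $\sigma$ in the actual game as well, and $H(t)=O(t^{-2})$.\done

\section{Conclusions}

In the MG with heterogeneous impact correction the largest possible
efficient phase extends to $\alpha=(1-o(1))q$ as $q\to0$. Negative
corrections confine it to $\alpha\le q^2$. Positive corrections from a fixed
compact range reach $\alpha=q^{1+o(1)}$ from strong random biases, with no
tuning of the initial state. The number of optimal agents required then
falls from order $\sqrt{PN}$ to at most order $P\log^{3/2}(eN/P)$.

These results are compatible with a memory-onset transition at larger
$\alpha$, but they show that positive corrections do not rule out an
efficient phase. In our proof memory is what helps: the non-optimal agents
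keep the share of the imbalance which they learned to cancel early on.
Theorem \ref{main} does not cover unbiased starts or corrections of both
signs. It would be interesting to know whether it extends to these cases, and
whether its logarithmic factor can be removed.

\end{document}
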